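\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[a4paper, total={6.2in, 8.6in]}{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Rf}{\mathcal R^{\mathrm{fwd}}}
\newcommand{\Ra}{\mathcal R^{\mathrm{adj}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Cost of Removing Guidance-Induced Error Activation\\ in Diffusion Models}
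\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted-solenoidal score error leaves the marginals of a diffusion model unchanged, yet it can distort the samples once the model is used in classifier-free guidance (CFG). We ask whether a better sampling algorithm can avoid this activation, and show that the answer depends on whether the algorithm can backpropagate through the score networks.
Consider Lipschitz models on $\R^d$ with gradient error $\delta$ and solenoidal error $\omega$, both measured in a Lipschitz norm, and measure the distance to exact-score CFG by $W_2/\sqrt d$.
With forward evaluations alone, the minimax error is of order $\delta+\omega$, apart from discretization, for every budget up to a constant multiple of $\omega^2d$. Ordinary CFG attains this order. The lower bound covers all adaptive randomized algorithms, and it holds for Gaussian data, for two models that each sample exactly, and even if exact likelihoods are supplied.
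With vector--Jacobian products, the minimax error lies between $\delta$ and $O(\delta+\varepsilon)$ after $\varepsilon^{-O(\log\log(1/\varepsilon))}$ evaluations, in every dimension. The solenoidal error therefore disappears, as it would under ideal score filtering, without data or training. For exact models, $O(\varepsilon^{-6})$ evaluations suffice.
At a fixed small accuracy, removing activation thus costs $\Theta(d)$ forward passes but only $O(1)$ backward passes. All results hold for both ODE and SDE sampling.
\end{abstract}

\section{Introduction}

Classifier-free guidance (CFG) samples with an extrapolation of two learned scores, one conditional and one unconditional \citep{ho2022}. It is sensitive to errors in these scores: small $L^2$ errors can drive strongly guided samples off the support of the data \citep{chidambaram2024}. Many modified samplers have been proposed to improve on it. Some change the update rule \citep{chung2025,sadat2025}, and others add corrector steps or weighted particles \citep{bradley2025,skreta2025}. These methods use the score networks through forward evaluations.

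A learned score need not be close to the true score in order to sample well. An error with zero divergence relative to the noised density changes no marginal \citep{horvat2024}. \citet{khelifa2026} bound the sampling error by the gradient component of the score error alone, and their estimates on image models attribute most of the remaining error to the weighted-solenoidal component.

\citet{luo2026} show that this component stops being harmless under CFG, because the guided density differs from the two densities under which it is invisible. They call the effect \emph{guidance-induced error activation}, and they exhibit Gaussian mixtures in which it accounts for asymptotically all of the KL error under strong guidance. Their remedy, adapted from \citet{thornton2025}, is to train a scalar potential whose gradient fits each score network. An exact fit would eliminate activation. The procedure needs data and a second training stage, and the fitted potential brings errors of its own.

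Two other lines of work are relevant to us. Transpose-free linear algebra studies what is lost when a matrix can be applied but its transpose cannot \citep{boulle2024,halikias2026}. In particular, \citet[Theorem~3.3]{derezinski2026} show that solving a linear system with a Haar orthogonal matrix takes a number of forward products linear in the dimension. There are also exact formulas for the score of the marginals of a given dynamics. For an ODE, the formula of \citet{lu2022} involves the gradient of the divergence of the drift. For an SDE, \citet{pidstrigach2025} and \citet{ni2025} give formulas that can avoid this second derivative, in the form of conditional expectations over paths. These formulas do not by themselves evaluate a score at a prescribed point with a number of network calls that is independent of the dimension.

\paragraph{Problem of interest}
Is activation a defect of the CFG formula, or is it inherent in guiding models that have solenoidal errors? To make the question precise, we allow any algorithm that interacts with the two trained networks, and we ask how closely it can reproduce the law of exact-score CFG within a given number of calls.

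We distinguish two kinds of call. A \emph{forward query} returns $\hat s_t(x)$. An \emph{adjoint query} also returns a vector--Jacobian product $D\hat s_t(x)^\top z$, which backpropagation computes at the cost of a few forward passes. For a smooth gradient field the distinction is immaterial, because the Jacobian is symmetric and a finite difference gives the same product. It is the solenoidal error that breaks this symmetry.

\paragraph{Contributions}
\begin{itemize}[leftmargin=*, itemsep=4pt]
\item \textbf{Optimal error under each kind of access.}
Let $\delta$ and $\omega$ be the sizes of the gradient and solenoidal errors. In high dimension, the best achievable sampling error is of order $\delta+\omega$ with forward queries and of order $\delta$ with adjoint queries. Passing from the first level to the second by forward queries takes $\Theta(d)$ of them (Theorem~\ref{thm:main}).

\item \textbf{A lower bound for every forward-only method.}
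We construct two exact models of Gaussian data for which any algorithm making $o(d)$ forward queries is at total variation distance $1-e^{-\Omega(d)}$ from the target. The target may be the CFG ODE law, the CFG SDE law, or the powered product (Theorem~\ref{thm:lower}).

\item \textbf{Score filtering without training.}
We recover the true score at any prescribed point from a dimension-free number of adjoint queries. No second derivative of the network needs to exist, and no mixing assumption is made on the data. One forward and one backward sweep remove the solenoidal error (Theorem~\ref{thm:single}). A nested version also attains the optimal linear dependence on $\delta$ (Theorem~\ref{thm:nested}).
\end{itemize}

\section{Preliminaries on guided diffusion}
\label{sec:prelim}

\paragraph{Notations}
Write $\br x=(d+|x|^2)^{1/2}$ for $x\in\R^d$, and $\|X\|_2=(\E|X|^2)^{1/2}$ for a random vector. The spatial Jacobian of a field $F$ is $DF$. For a time-dependent field, $\|F\|_*$ is the least $\lambda$ such that
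\begin{equation}\label{eq:norm}
|F_t(x)|\le\lambda\br x,\qquad
|F_t(x)-F_t(x')|\le\lambda|x-x'|,\qquad
|F_t(x)-F_{t'}(x)|\le\lambda|t-t'|\br x
\end{equation}
for all $x,x'\in\R^d$ and $t,t'\in(0,1)$. Fields of finite norm are extended by continuity to $t\in[0,1]$.

\subsection{Reference densities and score errors}

We use Ornstein--Uhlenbeck noising, with time parametrized so that pure noise is reached at $t=1$:
\[
\mathrm dX_t=-\kappa_tX_t\dd t+\sqrt{2\kappa_t}\dd B_t,
\qquad \alpha_t=1-t,\qquad \kappa_t=1/\alpha_t .
\]
Given $X_0$, the state $X_t$ has law $\cN(\alpha_tX_0,(1-\alpha_t^2)\bI)$. For $b\in\{c,u\}$, let $p_t^b$ be the noised conditional or unconditional density, and let $s_t^b=\nabla\log p_t^b$. Then $s_1^b(x)=-x$, and
\begin{equation}\label{eq:continuity}
\partial_tp_t^b+\nabla\cdot(p_t^b\zeta_t^b)=0,
\qquad \zeta_t^b(x)=-\kappa_t\bigl(x+s_t^b(x)\bigr).
\end{equation}
The learned score $\hat s_t^b$ defines a velocity $\hat\zeta_t^b$ in the same way. Following \citet{khelifa2026} and \citet{luo2026}, we split its error at each $t\in(0,1)$ as
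\[
\hat s_t^b-s_t^b=v_t^b+w_t^b,\qquad \nabla\cdot(p_t^bw_t^b)=0,
\]
where the gradient error $v_t^b$ lies in the $L^2(p_t^b)$ closure of $\{\nabla\psi:\psi\in C_c^\infty(\R^d)\}$. We call a model \emph{exact} if $v^b=0$. The path $p_t^b$ then solves the marginal equations of both its ODE and its SDE sampler.

\begin{assumption}[Lipschitz velocities]\label{ass:main}
For parameters $L\ge1$ and $\delta,\omega\in[0,1]$, and for each $b\in\{c,u\}$,
\[
\|\zeta^b\|_*\le L,\qquad \|\kappa v^b\|_*\le\delta,\qquad \|\kappa w^b\|_*\le\omega .
\]
\end{assumption}

The fields $\kappa v^b$ and $\kappa w^b$ are, up to sign, the two components of the velocity error. The assumption is preserved, with the same parameters, under products and rotations. The data may therefore have exponentially many modes at a fixed $L$. An example is any rotated product of copies of a one-dimensional finite mixture of Gaussians with a common variance.

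\subsection{Classifier-free guidance}

Fix a guidance strength $\gamma>1$ and put $\zeta_t^\gamma=\gamma\zeta_t^c+(1-\gamma)\zeta_t^u$. In the elapsed sampling time $r=1-t$, the exact-score guided ODE and SDE are
\[
\mathrm dX_r=-\zeta^\gamma_{1-r}(X_r)\dd r
\qquad\text{and}\qquad
\mathrm dX_r=-\bigl(X_r/r+2\zeta^\gamma_{1-r}(X_r)\bigr)\dd r+\sqrt{2/r}\dd B_r ,
\]
both started from standard Gaussian noise. After multiplying the SDE by $r$ and integrating, we can write them together as
\begin{equation}\label{eq:sampler}
X_r=G_r-j\int_0^r(q/r)^{j-1}\,\zeta^\gamma_{1-q}(X_q)\dd q,\qquad 0<r\le1 .
\end{equation}
For the ODE, $j=1$ and $G_r$ is one standard Gaussian vector, the same for all $r$. For the SDE, $j=2$ and $G_r=r^{-1}\int_0^r\sqrt{2q}\dd B_q$. In both cases $G_r\sim\cN(0,\bI)$. Since the kernel is at most $2$, Picard iteration gives a unique solution with bounded second moments. We fix either sampler and write $\rho^\gamma$ for the law of $X_1$.

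\subsection{Access to the learned scores}

A forward query $(b,t,x)$ returns $\hat s_t^b(x)$. An adjoint query $(b,t,x,z)$ returns $\hat s_t^b(x)$ and $D\hat s_t^b(x)^\top z$. The Jacobian of a Lipschitz field exists almost everywhere, and we set it to zero elsewhere.

An algorithm knows $d,\gamma,L,\delta,\omega$. It may randomize, choose its queries adaptively, and perform any computation between them. It outputs one point $\widetilde X\in\R^d$. Define
\[
\Rf_N=\inf_{\substack{\text{algorithms with at most}\\ N\text{ forward queries}}}\ \ 
\sup_{\substack{\text{data and models}\\ \text{satisfying Assumption~\ref{ass:main}}}}
\frac{W_2\bigl(\mathrm{Law}(\widetilde X),\rho^\gamma\bigr)}{\sqrt d},
\]
and define $\Ra_N$ in the same way with adjoint queries. The normalization makes these root-mean-square errors per coordinate. The CFG sampler defining $\rho^\gamma$ uses the true scores, so both components of the score error count against the algorithm.

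\section{Optimal sampling error at a fixed query budget}
\label{sec:main}

For $\varepsilon\in(0,1/2]$, let
\[
n_\varepsilon=\lceil\log_2\log_2(1/\varepsilon)\rceil,
\qquad N_\varepsilon=(2/\varepsilon)^{6n_\varepsilon+2}.
\]

\begin{theorem}[The cost of removing activation]\label{thm:main}
There is an absolute constant $L_0$ with the following property. For $L\ge L_0$ and $\gamma>1$, there are $c_\gamma,C_\gamma>0$, depending only on $\gamma$ and $L$, such that the following hold for both samplers and all $d\ge2$, $\delta,\omega\in[0,1]$ and $\varepsilon\in(0,1/2]$.

\textit{(i) Few forward queries.} If $2\le N\le c_\gamma\omega^2d$, then
\[
c_\gamma(\delta+\omega)\le\Rf_N\le C_\gamma\bigl(\delta+\omega+N^{-1/2}\bigr).
\]
The upper bound is attained by discretized CFG with the learned scores.

\textit{(ii) Adjoint queries.} If $N\ge N_\varepsilon$, then
\[
\delta\le\Ra_N\le C_\gamma(\delta+\varepsilon).
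\]

\textit{(iii) Many forward queries.} If $N\ge2dN_\varepsilon$, then
\[
\delta\le\Rf_N\le C_\gamma(\delta+\varepsilon).
\]
\end{theorem}

By part~(i), a solenoidal error costs a forward-only sampler as much in the worst case as a gradient error of the same size. Changing the update rule, the schedule or the number of particles can gain at most a constant factor in this term. By part~(ii), backpropagation makes the solenoidal error as harmless as it is in unguided sampling. What remains is the gradient error, which no algorithm can remove.

The contrast is clearest when each model is exact.

\begin{corollary}[Exact models]\label{cor:exact}
Let $\delta=0$, and fix $\omega\in(0,1]$, $\gamma>1$ and $L\ge L_0$. For every sufficiently small fixed $\varepsilon>0$, the number of forward queries needed to guarantee error $\varepsilon$ is $\Theta(d)$ as $d\to\infty$. In every dimension, $O(\varepsilon^{-6})$ adjoint queries suffice.
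\end{corollary}

Sections~\ref{sec:lower} and~\ref{sec:upper} develop the lower and upper bounds. Appendix~\ref{app:main} combines them.

\section{Activation under forward queries}
\label{sec:lower}

\subsection{Two exact models with triangular scores}

Split $\R^d=\R^{d_1}\times\R^{d_2}$ with $1\le d_2\le d_1$. For $U\in\R^{d_2\times d_1}$ with $UU^\top=\bI$ and $0<a\le1/2$, put
\[
S=\begin{pmatrix}0&U^\top\\U&0\end{pmatrix},\qquad
\bJ=\begin{pmatrix}0&-U^\top\\U&0\end{pmatrix},\qquad
\Sigma=\bI+aS .
\]
The label has law $\cN(0,\bI)$, and the data given the label $y$ have law $\cN(y,\Sigma)$. The unconditional law is thus $\cN(0,\Sigma+\bI)$. Fix a target label $y=(y_1,y_2)$ with
\begin{equation}\label{eq:label}
|y|\le2\sqrt d,\qquad |y_2|\ge\sqrt d/2 .
\end{equation}
When $d_2=\lfloor d/2\rfloor$, a random label satisfies this with probability $1-e^{-\Omega(d)}$. The reference densities are $p_t^b=\cN\bigl(\mu_t^b,\sigma_t^b(\bI+\lambda_t^bS)\bigr)$, where
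\[
\mu_t^c=\alpha_ty,\quad \sigma_t^c=1,\qquad
\mu_t^u=0,\quad \sigma_t^u=1+\alpha_t^2,\qquad
\lambda_t^b=a\alpha_t^2/\sigma_t^b .
\]
As in \citet[Section~5.3]{luo2026}, the error is a skew-symmetric matrix applied to the true score:
\begin{equation}\label{eq:hard}
\hat s_t^b=s_t^b-\lambda_t^b\,\bJ s_t^b .
\end{equation}
We have chosen the matrix and its amplitude so that $U^\top$ cancels from the learned score.

\begin{proposition}[Triangular form]\label{prop:triangular}
The models in Eq.~\eqref{eq:hard} satisfy Assumption~\ref{ass:main} with $L=L_0$, $\delta=0$ and $\omega=C_0a$ whenever $a\le1/C_0$. Here $L_0\ge1$ and $C_0\ge2$ are absolute constants. For every $a\le1/2$ the models are exact, and with $z=x-\mu_t^b$ and $\lambda=\lambda_t^b$,
\begin{equation}\label{eq:triangular}
\hat s_t^b(x)=-\frac1{\sigma_t^b}
\left(z_1,\ \frac{(1+\lambda^2)z_2-2\lambda Uz_1}{1-\lambda^2}\right).
\end{equation}
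\end{proposition}

The first block of the output ignores the second block of the input, as it would in a network with a causal mask. A forward query therefore reveals only one product $Uz_1$. Exact-score guidance, however, moves the first block by an amount of order $a\sqrt d$ in the direction $U^\top y_2$.

\subsection{A lower bound for all forward-only samplers}

\begin{theorem}[Forward queries cannot remove activation]\label{thm:lower}
For each $\gamma>1$ there is $c_\gamma'>0$ with the following property. Let $\nu_U$ be any one of three laws: the exact-score CFG ODE law, the exact-score CFG SDE law, or the normalized powered product $(p_0^c)^\gamma(p_0^u)^{1-\gamma}$. Suppose an algorithm knows everything except $U$ and makes at most $N$ forward queries, where $1\le N\le c_\gamma'a^2d$. Then, for some $U$, its output $\widetilde X$ satisfies
\[
\mathrm{TV}\bigl(\mathrm{Law}(\widetilde X),\nu_U\bigr)\ge1-2e^{-c_\gamma'a^2d},
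\qquad
W_2\bigl(\mathrm{Law}(\widetilde X),\nu_U\bigr)\ge c_\gamma'a\sqrt d .
\]
The conclusion is unchanged if a query may instead request any one of the following: the learned score at another label, a Jacobian--vector product $D\hat s_t^b(x)z$, the divergence of $\hat s_t^b$, the exact value of $\log p_t^b(x)$, or an exact sample from $p_t^b$.
\end{theorem}

That forward products reveal little about the transpose of a Haar matrix is the mechanism of \citet{derezinski2026}. Rotational invariance was also used for sampling lower bounds by \citet{chewi2023}. What is new here is that an invisible score error turns guidance into a problem of this kind.

The family is easy with adjoint queries. Since $S^3=S$, each function of $\Sigma$ is a quadratic polynomial in $S$. By Eq.~\eqref{eq:triangular}, one adjoint query yields one product with $S$. The three targets have the form $\cN(f(\Sigma)y,g(\Sigma))$, so Horner's rule samples each of them exactly with two adjoint queries.

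\begin{remark}[Alignment and fidelity]
The obstruction does not depend on taking CFG as the ideal. The powered product $\nu_U$ maximizes
$(\gamma-1)\E_\nu\log(p_0^c/p_0^u)-\KL(\nu\|p_0^c)$
over laws $\nu$, and the shortfall of $\nu$ is $\KL(\nu\|\nu_U)$. For a Gaussian $\nu_U$ with covariance at most $B^2\bI$, the inequality of \citet{talagrand1996} gives $\KL(\nu\|\nu_U)\ge W_2(\nu,\nu_U)^2/(2B^2)$. Every algorithm covered by Theorem~\ref{thm:lower} therefore loses $\Omega(a^2d)$ in this objective for some $U$.
\end{remark}

\section{Score filtering by backpropagation}
\label{sec:upper}

We treat one model at a time and drop the index $b$. In this section and in Appendix~\ref{app:upper}, $C$ denotes a constant that depends only on $L$.

An \emph{estimator} is a randomized procedure that takes $(t,x)\in(0,1)\times\R^d$ and returns a vector $\tilde s(t,x)$ in the ball
\[
\mathbb B_{t,x}=\{z:|z+x|\le(L+2)\alpha_t\br x\},
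\]
using fresh randomness at each call. It has \emph{error} $\cE$ if
\begin{equation}\label{eq:error}
\|\tilde s(t,x)-s_t(x)\|_2\le\cE\sqrt{\alpha_t}\,\br x\qquad\text{for all }t,x .
\end{equation}
The ball contains $s_t(x)$, so projecting onto it never increases the error. The network $\hat s$ is itself an estimator with error $\delta+\omega$. The bound~\eqref{eq:error} holds at every point, so it survives the change from the reference density to the guided density.

\subsection{An identity without the solenoidal error}

For a noise parameter $\eta\in[0,1]$, define
\[
F_t=\hat\zeta_t-\eta\hat s_t,\qquad \bar v_t=(\kappa_t+\eta)v_t .
\]
One query evaluates $F_t(x)$ or $DF_t(x)^\top z$. Assumption~\ref{ass:main} gives $\|s\|_*+\|F\|_*\le C$ and $\|\bar v\|_*\le3\delta$.

\begin{proposition}[Propagation of the true score]\label{prop:identity}
Let $0<t<t+h\le1$, $x,\beta\in\R^d$ and $\sigma\ge0$, with $\sigma+\eta>0$. For $0\le\tau\le h$, let
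\[
P_\tau\sim\cN\bigl(x+\tau\beta,(\sigma^2+2\eta\tau)\bI\bigr),
\qquad Z_\tau=\frac{P_\tau-x-\tau\beta}{\sigma^2+2\eta\tau}\quad(\tau>0).
\]
Under Assumption~\ref{ass:main},
\begin{equation}\label{eq:identity}
\E s_t(P_0)-\E s_{t+h}(P_h)
=\int_0^h\E\Bigl[(DF+D\bar v)^\top(Z_\tau+s)+Ds\,(F+\bar v+2\eta s-\beta)\Bigr]\dd\tau,
\end{equation}
where all fields in the integral are evaluated at $(t+\tau,P_\tau)$.
\end{proposition}

The solenoidal error occurs in Eq.~\eqref{eq:identity} only through the known field $F$. If $\beta$ is close to $F+2\eta s$, the term containing the unknown Hessian $Ds$ is small. The identity then carries the score from $t=1$, where it equals $-x$, to lower noise levels by vector--Jacobian products.

\subsection{A single-pass filter}

Given $(t,x)$ and $\varepsilon\in(0,1/2]$, put $K=\lceil\varepsilon^{-4}\rceil$, $h=\alpha_t/K$ and $t_k=t+kh$. First follow the learned ODE toward noise:
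\[
Y_0=x,\qquad \beta_k=\hat\zeta_{t_k}(Y_k),\qquad Y_{k+1}=Y_k+h\beta_k .
\]
Then set $m_K=-Y_K$. For $k=K-1,\dots,0$, draw fresh independent variables $\tau\sim\mathrm{Unif}(0,h)$, $\varrho\sim\mathrm{Unif}(\varepsilon^2,2\varepsilon^2)$ and $\xi\sim\cN(0,\bI)$, and set
\begin{equation}\label{eq:single}
m_k=m_{k+1}+h\,D\hat\zeta_{t_k+\tau}\bigl(Y_k+\tau\beta_k+\varrho\,m_{k+1}+\sqrt{2\varrho}\,\xi\bigr)^{\!\top}
\Bigl(m_{k+1}+\frac{\xi}{\sqrt{2\varrho}}\Bigr).
\end{equation}
Return the projection of $m_0$ onto $\mathbb B_{t,x}$.

\begin{theorem}[Single-pass filtering]\label{thm:single}
Suppose Assumption~\ref{ass:main} holds and $\kappa_t|v_t(x)|\le\delta_0\br x$ for all $t,x$. The estimator above uses $2\lceil\varepsilon^{-4}\rceil$ adjoint queries and has error $C(\varepsilon+\delta_0/\varepsilon^2)$.
\end{theorem}

Here the gradient error must be small, but its derivatives need only be bounded. The reason is that the vector multiplying the transposed Jacobian in Eq.~\eqref{eq:single} is the derivative of the query point with respect to $\varrho$. The Jacobian of a gradient field is symmetric, so its contribution is an exact derivative in $\varrho$, and averaging over $\varrho$ leaves only boundary values.

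\subsection{Optimal dependence on the gradient error}

Optimizing Theorem~\ref{thm:single} gives error $O(\delta_0^{1/3})$. To reach $O(\delta)$, we add noise to the path. The drift required by Eq.~\eqref{eq:identity} then contains the unknown score, and we substitute an earlier estimator for it.

Given an estimator $\tilde s$, a parameter $\eta\in(0,1]$ and integers $K,M\ge1$, the \emph{refinement} of $\tilde s$ is the following estimator. Again $h=\alpha_t/K$ and $t_k=t+kh$, and all $\xi_k,\xi_k'$ are independent standard Gaussian vectors.
\begin{enumerate}[leftmargin=*]
\item \emph{Forward sweep.} Set $Y_0=x$ and
\[
\beta_k=F_{t_k}(Y_k)+2\eta\,\tilde s(t_k,Y_k),\qquad
Y_{k+1}=Y_k+h\beta_k+\sqrt{2\eta h}\,\xi_k .
\]
\item \emph{Backward sweep.} Set $m_K=-Y_K$. Draw independent $\tau_k\in(0,h)$ with density $1/(2\sqrt{h\tau})$, and set
\begin{equation}\label{eq:backward}
m_k=m_{k+1}+2\sqrt{h\tau_k}\;DF_{t_k+\tau_k}\bigl(Y_k+\tau_k\beta_k+\sqrt{2\eta\tau_k}\,\xi_k'\bigr)^{\!\top}
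\Bigl(m_{k+1}+\frac{\xi_k'}{\sqrt{2\eta\tau_k}}\Bigr).
\end{equation}
\item \emph{Averaging.} Average $m_0$ over $M$ independent runs of both sweeps, and project onto $\mathbb B_{t,x}$.
\end{enumerate}

\begin{theorem}[Filtering at the optimal accuracy]\label{thm:nested}
Under Assumption~\ref{ass:main}, the following hold.

\textit{(i) One refinement.} If $\tilde s$ has error $\cE$, its refinement has error
\begin{equation}\label{eq:refine}
C\left(\eta\,\cE+\frac\delta\eta+\sqrt{\frac\eta K}+\frac1K+\sqrt{\frac K{\eta M}}\right).
\end{equation}

\textit{(ii) Nested refinement.} For $\varepsilon\in(0,1/2]$, at most $n_\varepsilon$ successive refinements of $\hat s$ give an estimator with error $C(\delta+\varepsilon)$ that uses at most $(2/\varepsilon)^{6n_\varepsilon}$ adjoint queries.

\textit{(iii) Forward implementation.} Error $C(\delta+\varepsilon)$ is also attained with $2d\,(2/\varepsilon)^{6n_\varepsilon}$ forward queries.
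\end{theorem}

Balancing the first two terms in Eq.~\eqref{eq:refine} replaces $\cE$ by a multiple of $\sqrt{\delta\cE}$. This explains the doubly logarithmic depth.

The main difficulty is the term $D\bar v^\top Z_\tau$ in Eq.~\eqref{eq:identity}. Bounding it step by step loses a factor $\sqrt K$. We avoid the loss with a discrete version of the entropy approach to time reversal of \citet{follmer1985}, which requires no smoothness of the random drift $\beta_k$. The backward sweep is related to the lean adjoint of \citet{domingo2024}. Nesting Monte Carlo estimates to solve a nonlinear parabolic equation also underlies the Picard methods of \citet{e2019}.

\subsection{From filtered scores to ODE and SDE samples}

Let $\tilde s^c,\tilde s^u$ be estimators and $\tilde s^\gamma=\gamma\tilde s^c+(1-\gamma)\tilde s^u$. On the grid $r_i=i/K_0$, discretize Eq.~\eqref{eq:sampler} by
\begin{equation}\label{eq:scheme}
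\widetilde X_i=G_{r_i}-\sum_{l=1}^{i-1}\tilde\zeta_l\int_{r_l}^{r_{l+1}}j(q/r_i)^{j-1}\dd q,
\qquad
\tilde\zeta_l=-\frac{\widetilde X_l+\tilde s^\gamma(1-r_l,\widetilde X_l)}{r_l},
\end{equation}
for $1\le i\le K_0$. With $\tilde s^b=\hat s^b$, this is a first-order discretization of learned-score CFG.

\begin{proposition}[Sampling with estimated scores]\label{prop:sampling}
Suppose Assumption~\ref{ass:main} holds and both estimators have error $\cE$. The scheme~\eqref{eq:scheme} makes at most $2K_0$ estimator calls, and
\[
\|\widetilde X_{K_0}-X_1\|_2\le C_\gamma\bigl(\cE+K_0^{-1/2}\bigr)\sqrt d,
\]
where $X$ solves Eq.~\eqref{eq:sampler} with the same noise $G$, and $C_\gamma$ depends only on $\gamma$ and $L$.
\end{proposition}

The filtered sampler thus approximates exact-score CFG under matched noise, which is stronger than approximating its law.

\section{Discussion}

Activation can be avoided at sampling time, but in high dimension it cannot be avoided cheaply by rearranging forward evaluations. Two models can generate their own distributions exactly while the information needed for guidance is available only through their transposed Jacobians. Backpropagation retrieves that information at a cost independent of the dimension.

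The results have several limitations. The errors are controlled uniformly in space, which is stronger than control of the training loss. The constants come from Gr\"onwall's inequality and may grow exponentially in $\gamma L$, although the filters themselves do not depend on $\gamma$. The lower bound counts all queries made before one sample is produced, so it does not exclude amortizing $\Omega(d)$ queries over many samples, as a trained filter does. Finally, the exponents of $1/\varepsilon$ are not optimized, and we report no experiments. Whether error $O(\delta+\varepsilon)$ can be reached with a fixed power of $1/\varepsilon$ remains open.

\begin{thebibliography}{99}

\bibitem[Boull\'e et al.(2024)]{boulle2024}
N.~Boull\'e, D.~Halikias, S.~E. Otto, and A.~Townsend.
Operator learning without the adjoint. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Bradley and Nakkiran(2025)]{bradley2025}
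A.~Bradley and P.~Nakkiran.
Classifier-free guidance is a predictor-corrector. \emph{Transactions on Machine Learning Research}, 2025.

\bibitem[Chewi et al.(2023)]{chewi2023}
S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan.
Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

\bibitem[Chidambaram et al.(2024)]{chidambaram2024}
M.~Chidambaram, K.~Gatmiry, S.~Chen, H.~Lee, and J.~Lu.
What does guidance do? A fine-grained analysis in a simple setting. In \emph{NeurIPS}, 2024.

\bibitem[Chung et al.(2025)]{chung2025}
H.~Chung, J.~Kim, G.~Y. Park, H.~Nam, and J.~C. Ye.
CFG++: Manifold-constrained classifier free guidance for diffusion models. In \emph{ICLR}, 2025.

\bibitem[Derezi\'nski et al.(2026)]{derezinski2026}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer.
The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem[Domingo-Enrich et al.(2024)]{domingo2024}
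C.~Domingo-Enrich, M.~Drozdzal, B.~Karrer, and R.~T.~Q. Chen.
Adjoint matching: Fine-tuning flow and diffusion generative models with memoryless stochastic optimal control. arXiv:2409.08861, 2024.

\bibitem[E et al.(2019)]{e2019}
W.~E, M.~Hutzenthaler, A.~Jentzen, and T.~Kruse.
On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. \emph{Journal of Scientific Computing}, 79, 2019.

\bibitem[F\"ollmer(1985)]{follmer1985}
H.~F\"ollmer.
An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.

\bibitem[Halikias et al.(2026)]{halikias2026}
D.~Halikias, M.~E. Hochstenbach, and A.~Townsend.
Transpose-free linear algebra. arXiv:2606.01335, 2026.

\bibitem[Ho and Salimans(2022)]{ho2022}
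J.~Ho and T.~Salimans.
Classifier-free diffusion guidance. arXiv:2207.12598, 2022.

\bibitem[Horvat and Pfister(2024)]{horvat2024}
C.~Horvat and J.-P. Pfister.
On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. In \emph{ICLR}, 2024.

\bibitem[Khelifa et al.(2026)]{khelifa2026}
N.~B. Khelifa, R.~E. Turner, and R.~Venkataramanan.
Diffusion models observe only gradients: A geometric perspective on score matching errors. arXiv:2606.06179, 2026.

\bibitem[Lu et al.(2022)]{lu2022}
C.~Lu, K.~Zheng, F.~Bao, J.~Chen, C.~Li, and J.~Zhu.
Maximum likelihood training for score-based diffusion ODEs by high-order denoising score matching. In \emph{ICML}, 2022.

\bibitem[Luo et al.(2026)]{luo2026}
P.~Luo, Y.~Yao, and B.~Li.
Guidance-induced activation of score estimation errors in diffusion models. arXiv:2611.28451, 2026.

\bibitem[Ni(2025)]{ni2025}
A.~Ni.
Divergence-kernel formulas for scores of random dynamical systems. arXiv:2507.04035, 2025.

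\bibitem[Pidstrigach et al.(2025)]{pidstrigach2025}
J.~Pidstrigach, E.~Baker, C.~Domingo-Enrich, G.~Deligiannidis, and N.~N\"usken.
Conditioning diffusions using Malliavin calculus. arXiv:2504.03461, 2025.

\bibitem[Sadat et al.(2025)]{sadat2025}
S.~Sadat, O.~Hilliges, and R.~M. Weber.
Eliminating oversaturation and artifacts of high guidance scales in diffusion models. In \emph{ICLR}, 2025.

\bibitem[Shamir(2017)]{shamir2017}
O.~Shamir.
An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Skreta et al.(2025)]{skreta2025}
M.~Skreta et al.
Feynman--Kac correctors in diffusion: Annealing, guidance, and product of experts. In \emph{ICML}, 2025.

\bibitem[Talagrand(1996)]{talagrand1996}
M.~Talagrand.
Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6, 1996.

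\bibitem[Thornton et al.(2025)]{thornton2025}
J.~Thornton et al.
Composition and control with distilled energy diffusion models and sequential Monte Carlo. In \emph{AISTATS}, 2025.

\end{thebibliography}

\newpage
\appendix

\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

This section derives Theorem~\ref{thm:main} and Corollary~\ref{cor:exact} from the results of Sections~\ref{sec:lower} and~\ref{sec:upper}, which are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\textit{Step 1: The gradient error cannot be removed.}
Fix $\mu$ with $|\mu|=\delta\sqrt d$. Consider the two instances in which both data laws equal $\cN(\pm\mu,\bI)$ and both learned scores equal $-x$. Then $\zeta^b=\mp\mu$, and the score error is the constant field $\mp\alpha_t\mu$. Cutting off a linear potential shows that this is a gradient error. Hence $w^b=0$ and $\|\kappa v^b\|_*=\|\zeta^b\|_*=\delta$, so both instances satisfy Assumption~\ref{ass:main}.

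By Eq.~\eqref{eq:sampler}, the two targets are $\cN(\pm\mu,\bI)$, at $W_2$ distance $2\delta\sqrt d$. Any algorithm has the same output law on both instances. The triangle inequality gives $\Rf_N\ge\Ra_N\ge\delta$ for every $N$.

\textit{Step 2: The lower bound in part~(i).}
Take $d_2=\lfloor d/2\rfloor$, $a=\omega/C_0$, and any label satisfying Eq.~\eqref{eq:label}. Proposition~\ref{prop:triangular} and Theorem~\ref{thm:lower} give $\Rf_N\ge c_\gamma'\omega/C_0$ for $1\le N\le c_\gamma'\omega^2d/C_0^2$. Average this bound with that of Step~1.

\textit{Step 3: Upper bounds.}
For part~(i), apply Proposition~\ref{prop:sampling} with $\tilde s^b=\hat s^b$ and $K_0=\lfloor N/2\rfloor$. For parts~(ii) and~(iii), apply it with the estimators of Theorem~\ref{thm:nested} and $K_0=\lceil\varepsilon^{-2}\rceil$. There are at most $2K_0\le(2/\varepsilon)^2$ estimator calls, which gives the stated budgets.
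\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}
\begin{proof}
If $\varepsilon<c_\gamma\omega$, Theorem~\ref{thm:main}(i) shows that $\Omega(d)$ forward queries are needed. Part~(iii), applied with a constant multiple of $\varepsilon$, shows that $O(d)$ suffice. For adjoint queries, combine Theorem~\ref{thm:single} at $\delta_0=0$ with Proposition~\ref{prop:sampling}. This takes $O(\varepsilon^{-2})$ estimator calls of $O(\varepsilon^{-4})$ queries each.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:triangular}}
\begin{proof}
Drop the index $b$ and write $\Sigma_t=\sigma_t(\bI+\lambda_tS)$. The error $w_t=-\lambda_t\bJ s_t$ satisfies $p_tw_t=-\lambda_t\bJ\nabla p_t$. This has zero divergence because $\bJ$ is skew-symmetric, so $v=0$.

The eigenvalues of $S$ lie in $\{-1,0,1\}$, so those of $\Sigma_t$ lie in $[1/2,5/2]$. Since $\dot\mu_t=-\kappa_t\mu_t$ and $\dot\Sigma_t=-2\kappa_t(\Sigma_t-\bI)$,
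\[
s_t(x)=-\Sigma_t^{-1}(x-\mu_t),\qquad
\zeta_t(x)=\dot\mu_t+\tfrac12\dot\Sigma_t\Sigma_t^{-1}(x-\mu_t),\qquad
\kappa_tw_t=-\frac{a\alpha_t}{\sigma_t}\,\bJ s_t .
\]
The first two derivatives of $\Sigma_t$ are bounded by absolute constants, $\mu_t$ is affine in $t$ with $|\mu_t|,|\dot\mu_t|\le2\sqrt d$, and $\bJ$ has operator norm one. Hence $\|\zeta\|_*\le L_0$ and $\|\kappa w\|_*\le C_0a$.

For the triangular form, direct multiplication using $UU^\top=\bI$ gives
\[
\begin{pmatrix}\bI&0\\[2pt]-\frac{2\lambda}{1-\lambda^2}U&\frac{1+\lambda^2}{1-\lambda^2}\bI\end{pmatrix}
\begin{pmatrix}\bI&\lambda U^\top\\\lambda U&\bI\end{pmatrix}
=\begin{pmatrix}\bI&\lambda U^\top\\-\lambda U&\bI\end{pmatrix}
=\bI-\lambda\bJ .
\]
Since $\hat s_t(x)=-\sigma_t^{-1}(\bI-\lambda\bJ)(\bI+\lambda S)^{-1}z$, this proves Eq.~\eqref{eq:triangular}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that the guided mean depends on the covariance to first order.

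\begin{lemma}[The three targets]\label{lem:targets}
Each law $\nu_U$ in Theorem~\ref{thm:lower} equals $\cN(f(\Sigma)y,g(\Sigma))$ for scalar functions $f,g$ that depend only on $\gamma$ and the choice of target. There is $B=B(\gamma)\ge1$ such that, on $[1/2,3/2]$,
\[
|f|\le B,\qquad 0\le g\le B^2,\qquad f'\ge1/B .
\]
\end{lemma}

\begin{proof}
For the powered product, completing the square gives
\[
f(\theta)=\frac{\gamma(\theta+1)}{\theta+\gamma},\qquad
g(\theta)=\frac{\theta(\theta+1)}{\theta+\gamma},\qquad
f'(\theta)=\frac{\gamma(\gamma-1)}{(\theta+\gamma)^2}>0 .
\]
For the two samplers, Eq.~\eqref{eq:sampler} splits in an eigenbasis of $\Sigma$ into independent scalar affine equations. This gives the Gaussian form, and Gr\"onwall's inequality bounds $f$ and $g$.

Consider a coordinate with eigenvalue $\theta$ and label component $y$. At sampling time $r$, the two reference variances are $V_c=1+r^2(\theta-1)$ and $V_u=1+r^2\theta$. With primes denoting derivatives in $r$,
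\[
-\zeta^c_{1-r}(ry+z)=y+\frac{V_c'}{2V_c}z,\qquad
-\zeta^u_{1-r}(ry+z)=y-\frac y{V_u}+\frac{V_u'}{2V_u}z .
\]
Put $\Phi=V_c^{\gamma/2}V_u^{(1-\gamma)/2}$ and $z_r=\E X_r-ry$. Taking expectations in Eq.~\eqref{eq:sampler} gives
\[
(r^{j-1}z_r)'=jr^{j-1}\left(\frac{\Phi'}{\Phi}z_r+\frac{(\gamma-1)y}{V_u}\right),\qquad z_0=0 .
\]
Solving this equation and substituting $r^{-2}=1+(\theta+1)q$, we obtain
\begin{align*}
f(\theta)&=1+j(\gamma-1)\int_0^1r^{j-1}\left(\frac{\Phi(1)}{\Phi(r)}\right)^{j}\frac{\mathrm dr}{V_u(r)}\\
&=1+\frac{j(\gamma-1)}2\int_0^\infty\bigl(1+(1+1/\theta)q\bigr)^{-j\gamma/2}(1+q)^{j(\gamma-1)/2-1}\dd q .
\end{align*}
The integrand and its $\theta$-derivative are $O((1+q)^{-1-j/2})$, uniformly for $\theta\in[1/2,3/2]$, and the derivative is positive for $q>0$. Hence $f'$ is continuous and positive on this interval.
\end{proof}

The next lemma uses the standard conditioning property of Haar matrices. We include the argument.

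\begin{lemma}[A hidden direction]\label{lem:haar}
Let $U$ consist of the first $d_2$ rows of a Haar orthogonal matrix $O\in\R^{d_1\times d_1}$. Let $\vartheta=U^\top e$ for a fixed unit vector $e$. Suppose a randomized algorithm observes $N<d_1$ adaptively chosen products $Uz$ and outputs $T\in\R^{d_1}$. Then, for every $\tau>0$,
\[
\mathbb P\bigl(\vartheta\cdot T>\tau|T|\bigr)\le2^{(N+1)/2}e^{-d_1\tau^2/4}.
\]
\end{lemma}

\begin{proof}
Condition on the internal randomness of the algorithm, reveal $Oz$ in place of $Uz$, and treat $T$ as one more query. By Gram--Schmidt, with padding if necessary, we may assume that the queries $q_1,\dots,q_{N+1}$ are orthonormal and that $T$ lies in their span.

Given the first $i$ answers, $O$ restricts to a uniformly distributed isometry from $\{q_1,\dots,q_i\}^\perp$ onto $\{Oq_1,\dots,Oq_i\}^\perp$. This holds for $i=0$. It passes from $i$ to $i+1$ because $q_{i+1}$ is a fixed unit vector under the conditioning. Consequently, $(Oq_1,\dots,Oq_{N+1})$ is a uniformly distributed orthonormal frame.

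Let $\bar e=(e,0)\in\R^{d_1}$ and $\chi=\sum_i(q_i\cdot\vartheta)^2=\sum_i(Oq_i\cdot\bar e)^2$. Then $(\vartheta\cdot T)^2\le\chi|T|^2$. Moreover, $\chi$ has the law of $\sum_{i\le N+1}\xi_i^2/|\xi|^2$ for a standard Gaussian $\xi\in\R^{d_1}$. This ratio is independent of $|\xi|^2$, whose mean is $d_1$. Jensen's inequality therefore gives
\[
\E e^{d_1\chi/4}\le\E e^{\sum_{i\le N+1}\xi_i^2/4}=2^{(N+1)/2},
\]
and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{Step 1: Each query uses at most one product with $U$.}
By Eq.~\eqref{eq:triangular}, this holds for learned scores at any label and for Jacobian--vector products, and the divergence does not depend on $U$. Under $p_t^b$, the centered blocks satisfy
\[
z_1\sim\cN(0,\sigma_t^b\bI),\qquad
z_2\mid z_1\sim\cN\bigl(\lambda Uz_1,\sigma_t^b(1-\lambda^2)\bI\bigr).
\]
Thus one product also suffices for a log-density or a sample.

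\textit{Step 2: A statistic that is large under the target.}
Let $e=y_2/|y_2|$, $\vartheta=U^\top e$ and $f_\pm=(f(1+a)\pm f(1-a))/2$. Lemma~\ref{lem:targets} gives $f_-\ge a/B$. The matrix $S$ exchanges $(\vartheta,0)$ and $(0,e)$, so
\[
f(\Sigma)(\vartheta,0)=f_+\,(\vartheta,0)+f_-\,(0,e).
\]
Define $T(x)=x_1-f_+y_1$, which does not depend on $U$. For $X\sim\nu_U$,
\[
\E[\vartheta\cdot T(X)]=f_-|y_2|\ge\frac{a\sqrt d}{2B},\qquad \|T(X)\|_2\le5B\sqrt d .
\]
Put $\tau=a/(20B^2)$ and $\psi(x)=\vartheta\cdot T(x)-\tau|T(x)|$. The function $\psi$ is $2$-Lipschitz, and $\E\psi(X)\ge a\sqrt d/(4B)$. Since $\psi(X)$ is a $2B$-Lipschitz function of a standard Gaussian vector, Gaussian concentration gives
\begin{equation}\label{eq:target-tail}
\mathbb P\Bigl(\psi(X)\le\frac{a\sqrt d}{8B}\Bigr)\le\exp\Bigl(-\frac{a^2d}{512B^4}\Bigr)\le e^{-12\Lambda},
\qquad \Lambda:=\frac{a^2d}{6400B^4}.
\end{equation}
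This holds for every $U$.

\textit{Step 3: The statistic is nonpositive under the algorithm.}
Set $c_\gamma'=1/(6400B^4)$, so that $1\le N\le\Lambda<d_1$. Since $d_1\ge d/2$, we have $d_1\tau^2/4\ge2\Lambda$. For random $U$, Lemma~\ref{lem:haar} applied to $T(\widetilde X)$ yields
\begin{equation}\label{eq:alg-tail}
\mathbb P\bigl(\psi(\widetilde X)>0\bigr)\le2^{N}e^{-2\Lambda}\le e^{-\Lambda}.
\end{equation}
Hence the same bound holds for some fixed $U$.

For this $U$, Eqs.~\eqref{eq:target-tail} and~\eqref{eq:alg-tail} give the total variation bound. Under any coupling, they also give $|X-\widetilde X|\ge a\sqrt d/(16B)$ with probability at least $1-e^{-1}-e^{-12}>1/2$. Therefore $W_2\ge a\sqrt d/(32B)\ge c_\gamma'a\sqrt d$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}
\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:identity}}
\begin{proof}
Put $F^*=F+\bar v=\zeta-\eta s-(\kappa+\eta)w$. By Eq.~\eqref{eq:continuity} and $\nabla\cdot(pw)=0$,
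\[
\partial_tp+\nabla\cdot(pF^*)+\eta\Delta p=0 .
\]
The density $p$ is smooth and positive on $(0,1)\times\R^d$. Dividing by it gives
\[
\partial_t\log p+\eta\bigl(\nabla\cdot s+|s|^2\bigr)+\nabla\cdot F^*+F^*\cdot s=0 .
\]
Take the spatial gradient in the sense of distributions. Since $Ds$ is symmetric, at each time
\begin{equation}\label{eq:pde}
\partial_ts+\eta\Delta s+Ds\,(F^*+2\eta s)+(DF^*)^\top s+\nabla(\nabla\cdot F^*)=0 .
\end{equation}
Because $\|s\|_*$ and $\|F^*\|_*$ are finite, every term is a tempered distribution. We may therefore pair Eq.~\eqref{eq:pde} with the density $g_\tau$ of $P_\tau$ for $\tau>0$.

This density satisfies $\partial_\tau g_\tau=-\beta\cdot\nabla g_\tau+\eta\Delta g_\tau$, and $|\partial_ts|\le C\br x$. Hence $\frac{\mathrm d}{\mathrm d\tau}\E s_{t+\tau}(P_\tau)$ is the pairing of $\partial_ts+\eta\Delta s+Ds\,\beta$ with $g_\tau$. The pairing of $\partial_i(\nabla\cdot F^*)$ with $g_\tau$ is
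\[
-\sum_l\int\partial_iF_l^*\,\partial_lg_\tau\dd x=\E\bigl[(DF^*)^\top Z_\tau\bigr]_i .
\]
Substitute Eq.~\eqref{eq:pde} and integrate over $(0,h)$. The integrand is $O(\tau^{-1/2})$, and $\E s_{t+\tau}(P_\tau)$ is continuous on $[0,h]$. This gives Eq.~\eqref{eq:identity}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}
\begin{proof}
Take $\eta=0$, so that $F=\hat\zeta$ and $\bar v=\kappa v$. Write $\varepsilon'=\varepsilon+\delta_0/\varepsilon^2$.

\textit{Step 1: Preliminary bounds.}
The path is deterministic, and Gr\"onwall's inequality gives $\br{Y_k}+|\beta_k|\le C\br x$. By Eq.~\eqref{eq:single}, $\|m_k-m_{k+1}\|_2\le Ch(\|m_{k+1}\|_2+\sqrt d/\varepsilon)$. A second application of Gr\"onwall's inequality gives
\begin{equation}\label{eq:crude}
\|m_k\|_2\le C\br x/\varepsilon,\qquad \|m_k-m_{k+1}\|_2\le Ch\br x/\varepsilon .
\end{equation}
Let $P=Y_k+\tau\beta_k+\varrho\,m_{k+1}+\sqrt{2\varrho}\,\xi$ be the query point at step $k$, and let $Z=\xi/\sqrt{2\varrho}$. Since $h\le\varepsilon$ and $\varrho\le2\varepsilon^2$, we have $\|P-Y_k\|_2\le C\varepsilon\br x$.

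For $z\in\R^d$, define the smoothed score
\[
\Psi_k(z)=\E\bigl[s_{t_k}(Y_k+\varrho z+\sqrt{2\varrho}\,\xi)+\varrho z\bigr]
=-Y_k-\alpha_{t_k}\E\,\zeta_{t_k}(Y_k+\varrho z+\sqrt{2\varrho}\,\xi).
\]
The second expression shows that $\Psi_K\equiv-Y_K$ and that $\Psi_k$ is $C\varepsilon^2$-Lipschitz. With the convention $m_{K+1}=m_K$, it also gives
\begin{equation}\label{eq:smoothed}
\|\Psi_k(m_{k+1})-s_{t_k}(Y_k)\|_2\le C\alpha_t\varepsilon\br x .
\end{equation}
Set $\Gamma_k=m_k-\Psi_k(m_{k+1})$, so that $\Gamma_K=0$.

\textit{Step 2: One backward step.}
Let $\E'$ denote expectation over the fresh variables $(\tau,\varrho,\xi)$ of step $k$, with $z=m_{k+1}$ held fixed. Apply Proposition~\ref{prop:identity} with starting point $Y_k+\varrho z$, drift $\beta_k$ and $\sigma^2=2\varrho$, and average over $\varrho$. This gives
\begin{equation}\label{eq:single-step}
\begin{aligned}
\Psi_k(z)-\Psi_{k+1}(z)
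&=h\,\E'\bigl[DF^\top(Z+z)\bigr]+h\,\E'\bigl[D\bar v^\top(Z+z)\bigr]\\
&\quad+h\,\E'\bigl[(DF+D\bar v)^\top(s-z)+Ds\,(F+\bar v-\beta_k)\bigr],
\end{aligned}
\end{equation}
with fields evaluated at $(t_k+\tau,P)$. The first term equals $\E'[m_k-m_{k+1}]$.

For the second term, $\bar v$ is locally an $L^2$ limit of gradients. It is therefore curl-free, and $D\bar v$ is symmetric almost everywhere. Also $\partial_\varrho P=z+Z$, and $P$ has a density for each fixed $\tau,\varrho$. The chain rule thus applies for almost every $(\varrho,\xi)$, and
\[
\E'\bigl[D\bar v^\top(Z+z)\bigr]
=\E'\bigl[\partial_\varrho\,\bar v_{t_k+\tau}(P)\bigr]
=\varepsilon^{-2}\,\E'\Bigl[\bar v_{t_k+\tau}(P)\big|_{\varrho=2\varepsilon^2}-\bar v_{t_k+\tau}(P)\big|_{\varrho=\varepsilon^2}\Bigr].
\]
By Eq.~\eqref{eq:crude}, the right-hand side has $L^2$ norm at most $C\delta_0\varepsilon^{-2}\br x$.

For the third term, Step~1 gives
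\[
\|s_{t_k+\tau}(P)-m_{k+1}\|_2\le\|\Gamma_{k+1}\|_2+C\varepsilon\br x,
\qquad
\|(F+\bar v)_{t_k+\tau}(P)-\beta_k\|_2\le C(\varepsilon+\delta_0)\br x .
\]
Finally, Eq.~\eqref{eq:crude} and the Lipschitz bound on $\Psi_{k+1}$ give
$\|\Psi_{k+1}(m_{k+1})-\Psi_{k+1}(m_{k+2})\|_2\le Ch\varepsilon\br x$.

\textit{Step 3: Summation.}
Combining these bounds with Eq.~\eqref{eq:single-step}, we obtain
\[
\Gamma_k-\Gamma_{k+1}=(m_k-\E'm_k)+R_k,\qquad
\|R_k\|_2\le Ch\bigl(\|\Gamma_{k+1}\|_2+\varepsilon'\br x\bigr).
\]
The variables $m_k-\E'm_k$ are martingale differences as $k$ decreases. By Eq.~\eqref{eq:crude}, any partial sum of them has $L^2$ norm at most $C\sqrt K\,h\br x/\varepsilon\le C\alpha_t\varepsilon\br x$. Gr\"onwall's inequality yields $\|\Gamma_0\|_2\le C\alpha_t\varepsilon'\br x$. Together with Eq.~\eqref{eq:smoothed} and $\alpha_t\le\sqrt{\alpha_t}$, this proves the error bound. Each sweep uses $K$ queries.
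\end{proof}

\subsection{Proof of Theorem~\ref{thm:nested}}

The following lemma says that the current position of a diffusion reveals little about its most recent noise increment.

\begin{lemma}[Noise increments given the position]\label{lem:entropy}
Let $W$ be a standard Brownian motion in $\R^d$ with respect to a filtration. For $0\le k<K$, let $\theta_k$ be measurable at time $kh$, with $\|\theta_k\|_2\le\Theta$. Suppose $Kh\le1$, and put $\Xi_r=W_r+\int_0^r\theta_{\lfloor q/h\rfloor}\dd q$. Then, for $0<\tau<h$,
\[
\sum_{k=0}^{K-1}\bigl\|\E[W_{kh+\tau}-W_{kh}\mid\Xi_{kh+\tau}]\bigr\|_2\le\sqrt{K\tau}\,\bigl(3\Theta+2\sqrt d\bigr).
\]
\end{lemma}

\begin{proof}
Write $r_k=kh+\tau$. Observe $\Xi$ at the times $\tau,h,h+\tau,2h,\dots,Kh$, and let $\mathcal H$ be the KL divergence of this vector from the corresponding Brownian vector.

Given the filtration at its left endpoint, an increment of length $l$ in the $k$th cell has law $\cN(l\theta_k,l\bI)$. Its divergence from $\cN(0,l\bI)$ is $l|\theta_k|^2/2$. The chain rule in increasing time and convexity of KL give $\mathcal H\le\Theta^2/2$.

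Now apply the chain rule in decreasing time. Under the Brownian law, for $k\ge1$, the value at $kh$ given all later values is Gaussian, with mean $(kh/r_k)\Xi_{r_k}$ and scalar variance at most $\tau$. A law with mean $z'$ has divergence at least $|z'-z|^2/(2\sigma^2)$ from $\cN(z,\sigma^2\bI)$. Define
\[
\Pi_k=\E[\Xi_{r_k}-\Xi_{kh}\mid\Xi_{r_k}]-\frac\tau{r_k}\Xi_{r_k},
\]
and note that $\Pi_0=0$. Discarding the other nonnegative terms of the chain rule and using Jensen's inequality, we get
\[
\sum_k\|\Pi_k\|_2^2\le2\tau\mathcal H\le\tau\Theta^2,
\qquad\text{hence}\qquad
\sum_k\|\Pi_k\|_2\le\Theta\sqrt{K\tau}.
\]
Finally,
\[
\E[W_{r_k}-W_{kh}\mid\Xi_{r_k}]=\Pi_k+\frac\tau{r_k}\Xi_{r_k}-\tau\,\E[\theta_k\mid\Xi_{r_k}].
\]
Since $\|\Xi_r\|_2\le\sqrt{dr}+\Theta r$ and $r_k\ge(k+1)\tau$, the norms of the last two terms sum over $k$ to at most $2\sqrt{dK\tau}+2K\tau\Theta$. The claim follows from $K\tau\le\sqrt{K\tau}$.
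\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}(i)]
\textit{Step 1: The forward sweep.}
Realize $\sqrt h\,\xi_k$ as the increments of a Brownian motion $W$. For $0<\tau\le h$, define
\[
Y_{k,\tau}=Y_k+\tau\beta_k+\sqrt{2\eta}\,(W_{kh+\tau}-W_{kh}),\qquad
Z_{k,\tau}=\frac{W_{kh+\tau}-W_{kh}}{\tau\sqrt{2\eta}} .
\]
Let $\E_k$ denote conditional expectation given $W$ up to time $kh$ and the drifts $\beta_i$ with $i\le k$. Since $\tilde s(t_k,Y_k)\in\mathbb B_{t_k,Y_k}$, we have $|\beta_k|\le C\br{Y_k}$ almost surely. It follows that $\E_k\br{Y_{k+1}}^2\le(1+Ch)\br{Y_k}^2$, and therefore
\begin{equation}\label{eq:moments}
\E_k\br{Y_i}^2\le C\br{Y_k}^2\qquad(k\le i\le K).
\end{equation}
For $\Phi\in\{s,F\}$, Eq.~\eqref{eq:norm} gives
\begin{equation}\label{eq:modulus}
\E_k\bigl|\Phi_{t_k+\tau}(Y_{k,\tau})-\Phi_{t_k}(Y_k)\bigr|\le C\bigl(h+\sqrt{\eta h}\bigr)\br{Y_k}.
\end{equation}

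\textit{Step 2: Variance.}
Equation~\eqref{eq:backward} gives
\[
\|m_k-m_{k+1}\|_2\le C\bigl(h\|m_{k+1}\|_2+\sqrt{hd/\eta}\bigr).
\]
Also, $\|m_K+x\|_2=\|Y_K-x\|_2\le C\sqrt{\alpha_t}\,\br x$. Since $K\sqrt h=\sqrt{K\alpha_t}$, Gr\"onwall's inequality yields
\[
\|m_0+x\|_2\le C\sqrt{K\alpha_t/\eta}\,\br x .
\]
The average of $M$ runs therefore differs from $\E m_0$ by at most $C\sqrt{K/(\eta M)}\sqrt{\alpha_t}\,\br x$ in $L^2$. This is the last term in Eq.~\eqref{eq:refine}.

\textit{Step 3: A recursion for the bias.}
Let $\Gamma_k=\E_km_k-s_{t_k}(Y_k)$, so that $\Gamma_K=0$. In the integrals below, fields are evaluated at $(t_k+\tau,Y_{k,\tau})$.

The pair $(\tau_k,\xi_k')$ is independent of the forward sweep and $m_{k+1}$ jointly. The factor $2\sqrt{h\tau_k}$ is the reciprocal of the density of $\tau_k$. Hence
\[
\E_km_k=(\bI+A_k)\E_km_{k+1}+\int_0^h\E_k[DF^\top Z_{k,\tau}]\dd\tau,
\qquad A_k=\int_0^h\E_k[DF^\top]\dd\tau,
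\]
and $A_k$ has operator norm at most $Ch$. Write $\bar s_k=\E_ks_{t_{k+1}}(Y_{k+1})$, so that $\E_km_{k+1}=\E_k\Gamma_{k+1}+\bar s_k$. Subtract Eq.~\eqref{eq:identity}, applied with starting point $Y_k$, drift $\beta_k$ and $\sigma=0$. The result is
\begin{equation}\label{eq:recursion}
\Gamma_k=(\bI+A_k)\E_k\Gamma_{k+1}+R_k-V_k,
\end{equation}
where
\begin{align*}
R_k&=\int_0^h\E_k\bigl[DF^\top(\bar s_k-s)-D\bar v^\top s-Ds\,(F+\bar v+2\eta s-\beta_k)\bigr]\dd\tau,\\
V_k&=\int_0^h\E_k\bigl[D\bar v^\top Z_{k,\tau}\bigr]\dd\tau .
\end{align*}
By Eq.~\eqref{eq:modulus}, the bound $\|\bar v\|_*\le3\delta$, and the definition of $\beta_k$,
\[
|R_k|\le Ch\Bigl[\bigl(\delta+h+\sqrt{\eta h}\bigr)\br{Y_k}+\eta\,|\tilde s(t_k,Y_k)-s_{t_k}(Y_k)|\Bigr].
\]
The call to $\tilde s$ uses fresh randomness, so Eq.~\eqref{eq:error} applies conditionally on $Y_k$. With Eq.~\eqref{eq:moments}, this gives
\begin{equation}\label{eq:Rk}
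\|R_k\|_2\le Ch\bigl(\delta+h+\sqrt{\eta h}+\eta\,\cE\bigr)\br x .
\end{equation}

\textit{Step 4: The singular term.}
Fix $k$ and work under the conditional law defining $\E_k$. For $i\ge k$, the matrix $D\bar v_{t_i+\tau}(Y_{i,\tau})$ is a function of $Y_{i,\tau}$ and has operator norm at most $3\delta$. Conditioning on $Y_{i,\tau}$ gives
\[
\Bigl|\E_k\sum_{i\ge k}V_i\Bigr|\le3\delta\int_0^h\sum_{i\ge k}\E_k\bigl|\E_k[Z_{i,\tau}\mid Y_{i,\tau}]\bigr|\dd\tau .
\]
Apply Lemma~\ref{lem:entropy} to the process $(Y_{i,\tau}-Y_k)/\sqrt{2\eta}$ over the remaining $K-k$ steps. Its drifts are $\beta_i/\sqrt{2\eta}$, so Eq.~\eqref{eq:moments} allows $\Theta=C\br{Y_k}/\sqrt\eta$. Therefore
\begin{equation}\label{eq:Vk}
\Bigl|\E_k\sum_{i\ge k}V_i\Bigr|
\le C\,\frac\delta\eta\,\br{Y_k}\int_0^h\frac{\sqrt{K\tau}}{\tau}\dd\tau
\le C\,\frac\delta\eta\,\sqrt{\alpha_t}\,\br{Y_k}.
\end{equation}

\textit{Step 5: Summation.}
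Iterating Eq.~\eqref{eq:recursion} additively gives
\[
\Gamma_k=\E_k\sum_{i\ge k}\bigl(A_i\E_i\Gamma_{i+1}+R_i-V_i\bigr).
\]
By Eqs.~\eqref{eq:Rk} and~\eqref{eq:Vk}, and since $h\le1/K$,
\[
\|\Gamma_k\|_2\le Ch\sum_{i>k}\|\Gamma_i\|_2
+C\Bigl(\eta\,\cE+\frac\delta\eta+\sqrt{\frac\eta K}+\frac1K\Bigr)\sqrt{\alpha_t}\,\br x .
\]
Gr\"onwall's inequality removes the sum. Since $|\E m_0-s_t(x)|\le\|\Gamma_0\|_2$, this bounds the bias by the first four terms in Eq.~\eqref{eq:refine}. Step~2 and the final projection complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}(ii)]
Put $\bar\delta=\delta+\varepsilon$. For $\eta\in[\varepsilon,1]$, choose $K=\lceil\eta/\varepsilon^2\rceil$ and $M=\lceil\varepsilon^{-4}\rceil$. Each of the last three terms in Eq.~\eqref{eq:refine} is then at most $2\varepsilon$. The refinement thus has error $C_1(\eta\,\cE+\bar\delta/\eta)$, for some $C_1\ge1$ depending only on $L$.

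Start from $\hat s$, which has error $\cE_0=\delta+\omega\le2$. As long as $\cE_i>8C_1^2\bar\delta$, refine with $\eta=(\bar\delta/\cE_i)^{1/2}$. This gives error
\[
\cE_{i+1}=2C_1(\bar\delta\,\cE_i)^{1/2}<\cE_i .
\]
The choice of $\eta$ is admissible because $1\ge\eta^2\ge\varepsilon/2\ge\varepsilon^2$. The ratio $\cE_i/(4C_1^2\bar\delta)$ is initially at most $1/\varepsilon$, and each refinement replaces it by its square root. After at most $n_\varepsilon$ refinements it is at most $2$, and the error is at most $8C_1^2\bar\delta$.

If an estimator uses $Q\ge1$ queries, its refinement uses at most
\[
KM(Q+2)\le12\,\varepsilon^{-6}Q\le(2/\varepsilon)^6Q
\]
queries. Starting from $Q=1$ gives the stated count.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}(iii)]
We use a symmetric two-point gradient estimator, as in \citet{shamir2017}. For $\varsigma>0$, replace each product $DF(x)^\top z$ in Eq.~\eqref{eq:backward} by
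\begin{equation}\label{eq:twopoint}
\frac1d\sum_{i=1}^d\frac{z\cdot\bigl(F(x+\varsigma g_i)-F(x-\varsigma g_i)\bigr)}{2\varsigma}\,g_i,
\end{equation}
where the $g_i$ are fresh standard Gaussian vectors. This takes $2d$ forward queries. Gaussian integration by parts shows that the mean of Eq.~\eqref{eq:twopoint} is $DF^\varsigma(x)^\top z$, where $F^\varsigma(x)=\E F(x+\varsigma g_1)$.

The scalar factor in each summand is an odd $C|z|$-Lipschitz function of $g_i$. By Gaussian concentration its $L^4$ norm is at most $C|z|$, so each summand has second moment at most $Cd|z|^2$. The average therefore has $L^2$ norm at most $C|z|$. Step~2 of part~(i) is unchanged.

In Step~3, $DF^\varsigma$ replaces $DF$ in the formula for $\E_km_k$. Let $\phi_q$ be the density of $\cN(0,q\bI)$. The matrix $A_k$ and the integral containing $Z_{k,\tau}$ each change in norm by at most $C$ times
\[
\int_0^h\Bigl(\|\phi_{2\eta\tau+\varsigma^2}-\phi_{2\eta\tau}\|_{L^1}
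+\|\nabla\phi_{2\eta\tau+\varsigma^2}-\nabla\phi_{2\eta\tau}\|_{L^1}\Bigr)\dd\tau .
\]
The integrand is at most $2+2\sqrt{d/(2\eta\tau)}$ and tends to zero with $\varsigma$. By dominated convergence, we can choose $\varsigma$, depending only on $d,\eta,h$, so that the integral is at most $h^2$. Equation~\eqref{eq:recursion} then holds with the modified $A_k$, still of norm at most $Ch$, and with an extra term of size $Ch^2\br{Y_k}$ in $R_k$. This term is absorbed by Eq.~\eqref{eq:Rk}. Parts~(i) and~(ii) therefore remain valid, with the query count multiplied by at most $2d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampling}}
\begin{proof}
Here $C_\gamma$ may change from line to line. We have $\|\zeta^\gamma\|_*\le(2\gamma-1)L$, and $|\tilde\zeta_l|\le(2\gamma-1)(L+2)\br{\widetilde X_l}$ because the estimators take values in their balls. Gr\"onwall's inequality gives
\[
\|\br{X_r}\|_2+\|\br{\widetilde X_l}\|_2\le C_\gamma\sqrt d\qquad\text{for all }r\text{ and }l.
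\]
Differentiating the integral in Eq.~\eqref{eq:sampler} shows that $r\mapsto X_r-G_r$ is $C_\gamma\sqrt d$-Lipschitz in $L^2$.

Let $l\ge1$ and $q\in[r_l,r_{l+1}]$. For the SDE,
\[
\|G_q-G_{r_l}\|_2^2=2d(1-r_l/q)\le2d/l,
\]
and for the ODE this difference is zero. Put $\Gamma_l=\|\widetilde X_l-X_{r_l}\|_2$. Applying Eq.~\eqref{eq:error} conditionally on $\widetilde X_l$, with $\alpha_{1-r_l}=r_l$, gives
\[
\|\zeta^\gamma_{1-q}(X_q)-\tilde\zeta_l\|_2\le C_\gamma\Bigl(\Gamma_l+\sqrt{d/l}+\cE\sqrt{d/r_l}\Bigr).
\]
Subtract Eq.~\eqref{eq:scheme} from Eq.~\eqref{eq:sampler}. The kernel is at most $2$, and the omitted interval $[0,r_1]$ contributes at most $C_\gamma\sqrt d/K_0$. Using $\sum_{l<K_0}l^{-1/2}\le2\sqrt{K_0}$, we obtain
\[
\Gamma_i\le\frac{C_\gamma}{K_0}\sum_{l=1}^{i-1}\Gamma_l+C_\gamma\bigl(K_0^{-1/2}+\cE\bigr)\sqrt d .
\]
Gr\"onwall's inequality completes the proof.
\end{proof}

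\end{document}
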